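# Sharp Limits of Optimized Run Distributions for Finite-Blocklength Binary Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strands of $N$ bits with known boundaries, the capacity of the binary deletion channel is a maximum over $2^N$ input probabilities. Khodaiemehr and Feng proposed the optimized run distribution (ORD), which keeps one weight per run count. On long strands they measured no gain over a one-parameter Markov input, but they had no matching upper bound. We determine how large this gain can be.

For all $N\ge2$ and all deletion probabilities $0<d<1$, the gain is $O(\log^2N)$ bits *per strand*, with explicit absolute constants. For each fixed $d$ it equals $\frac{\nu-1}{2\nu}\log_2N+O(1)$ bits. Here $2\nu$ is the order of the flattest global maximum of the Markov information rate, and we prove that it is finite. If the maximum is unique and has nonzero second derivative, the gain converges to a constant given by a scalar Gaussian channel with quadratic cost, and the optimal run count is asymptotically Gaussian. We verify this condition for all sufficiently small $d$. There the limiting gain is positive and equals $(0.375\ldots)\,d^2+O(d^{5/2})$ bits per strand.

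## I. Introduction

DNA archives, racetrack memories, and framed packets all divide data into strands of a fixed length. Symbols may be lost within a strand, but different strands are not confused.

The simplest model passes each strand through a binary deletion channel, which removes every bit independently with probability $d$. If $\mathrm I(p)$ is the mutual information under the input law $p$ on $\{0,1\}^N$, the block capacity is
$$C_N=\max_p \mathrm I(p).\tag{1}$$
The ratio $C_N/N$ tends to the capacity $C(d)$ of the unsegmented channel [2], [3]. Certified numerical bounds on $C(d)$ are given in [4].

Khodaiemehr and Feng [1] restrict (1) to laws that depend only on the number of runs. We denote the resulting optimum by $C_N^{\rm ORD}$. Their family contains the symmetric Markov inputs used in [5], [6], whose optimum we denote by $C_N^{\rm M}$. They compute $C_N^{\rm ORD}$ for $N\le16$. For lengths from 32 to 128, their learned inputs cannot be distinguished statistically from a Markov input. As they point out, this does not bound the optimum from above. Better weights could conceivably give a higher rate.

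To our knowledge, no sublinear bound on $C_N^{\rm ORD}-C_N^{\rm M}$ was known. For memoryless channels, Weinberger and Merhav [8, Lemma 41] show that fixed-composition and i.i.d. inputs differ by $o(N)$ in mutual information. For the deletion channel, Kanoria and Montanari [7] expand the capacity and the best Markov rate for small $d$. These results concern terms linear in $N$, whereas the gain of ORD turns out to be much smaller.

Our main finding is that, near a nondegenerate maximum of the Markov rate, choosing the weights amounts to choosing the input of one scalar Gaussian channel. The signal is the run count of the input, and the observation is the run count of the output. The cost is the rate lost by moving away from the best run density. Table I lists the results.

**Table I. Summary of contributions (nats per strand).**

| Topic | Result | Where |
|---|---|---|
| All $N\ge2$, $0<d<1$ | $C_N^{\rm ORD}-C_N^{\rm M}\le(2\lceil\log_2N\rceil+4)\ln(N+1)$ | Thm. 1 |
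| Each fixed $d$ | The gain is $\frac{\nu-1}{2\nu}\ln N+O(1)$ for an integer $\nu\ge1$ | Thm. 2(a) |
| Unique nondegenerate maximum | Exact limit of the gain; Gaussian limit of the optimal weights | Thm. 2(c) |
| Sufficiently small $d$ | That condition holds, and the limit is $\kappa^2d^2/4+O(d^{5/2})$ with $\kappa\approx1.020$ | Thm. 3 |
| Bounds on $C(d)$ | The best ORD bound from block conversion tends to the Markov rate | Sec. VI |

Section II proves the bound that holds at every length. Section III shows that the conditional entropy is a sum of exponentially decaying local terms, and Section IV derives the Gaussian channel. Section V solves the optimization. Sections VI–VIII give consequences, limitations, and conclusions.

## II. Block Channel, Markov Sources, and Run-Count Inputs

This section fixes notation, records the basic properties of the Markov rate, and compares each run class with a Markov input.

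Throughout, $N\ge2$, $n=N-1$, $a=1-d$, and $0<d<1$ unless stated otherwise. Information is measured in nats. We write $h$ for binary entropy and $\mathsf h$ for differential entropy. Constants, including a generic $c>0$, may depend on $d$ and on a fixed compact range of flip probabilities unless we say otherwise. The channel law is
$$W_x(y)=\#\mathrm{emb}(y\hookrightarrow x)\,d^{|x|-|y|}a^{|y|},$$
where $\#\mathrm{emb}$ counts the occurrences of $y$ as a subsequence of $x$.

A *flip* is a pair of adjacent unequal bits. The number of flips of $x$ is $k(x)$, so a nonempty $x$ has $k(x)+1$ runs.

**Table II. Main notation.**

| Symbol | Meaning |
|---|---|
| $K$, $M$, $S$ | Flips of the input $X$; length of the output $Y$; flips of $Y$ |
| $U_k$, $t$ | Uniform law on length-$N$ strings with $k$ flips; $t=k/n$ |
| $p_w=\sum_kw_kU_k$ | ORD input with weights $w$ |
| $P_u$ | Markov law with flip probability $u$ |
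| $\mathbb E_u$, $\mathbb E[\,\cdot\mid k]$ | Expectation with input $P_u$; with input $U_k$ |
| $\mathcal H(x)$, $\mathcal S(x)$ | Entropy of $W_x$; mean of $S$ given $X=x$ |

### A. The Markov information rate

The Markov law is defined on strings of all lengths by $P_u(\varnothing)=1$ and
$$P_u(x)=\tfrac12u^{k(x)}(1-u)^{|x|-1-k(x)}.$$
Its flip indicators are i.i.d., and on length $N$ it is the ORD input with binomial weights. Thus
$$C_N^{\rm M}=\max_u\mathrm I(P_u)\le\max_w\mathrm I(p_w)=C_N^{\rm ORD}.$$
Since $k$ is a mode of $\mathrm{Bin}(n,t)$, we also have
$$U_k\le N P_t .\tag{2}$$

On an infinite input, the distances between surviving bits are i.i.d. with $\Pr(\tau=l)=ad^{l-1}$. The output of a Markov source is therefore Markov [5], with flip probability
$$v=v(u)=\tfrac12\bigl(1-\mathbb E(1-2u)^\tau\bigr)=\frac{u}{a+2du}.$$
This number lies between $u$ and $\frac12$. Its partial derivatives are
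$$v_u=\frac{a}{(a+2du)^2}\in[a/4,\,1/a],\qquad v_d=\frac{u(1-2u)}{(a+2du)^2}.$$

Define $\imath_u(x,y)=\ln[W_x(y)/P_v(y)]$ and $\phi_u(x)=\sum_yW_x(y)\imath_u(x,y)$. For an input $p\ll P_u$ with output law $q$,
$$\mathrm I(p)=\mathbb E\,\phi_u(X)+\mathbb E\ln\frac{P_v(Y)}{q(Y)}.\tag{3}$$
The last term has three useful bounds.

- It is at most $\ln(N+1)$ by Jensen's inequality, because $P_v$ has mass one at each length.
- It is nonnegative when $p=P_u$, because $Y$ is a prefix of the infinite output and so $q\le P_v$.
- It is at least $-\ln N$ when $p=U_k$ and $u=t$, by (2).

For $0<u<1$ and $|x|=N$, direct calculation gives
$$\phi_u(x)=-\mathcal H(x)+\mathcal S(x)\ln\frac{1-v}{v}+(1-d^N)\ln2-(aN-1+d^N)\ln(1-v),\tag{4}$$
$$\mathcal S(x)=\sum_{i<j}a^2d^{\,j-i-1}\mathbf 1\{x_i\ne x_j\}.\tag{5}$$
Since $\sum_l l\,a^2d^{l-1}=1$, it follows that $|\mathbb E_uS-aNv|\le1$.

Finally, $W_{x'x''}(y'y'')\ge W_{x'}(y')W_{x''}(y'')$ and $P_v(y'y'')\le2P_v(y')P_v(y'')$. Hence
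$$\imath_u(x'x'',y'y'')\ge \imath_u(x',y')+\imath_u(x'',y'')-\ln2.\tag{6}$$

**Lemma 1 (Markov rate).** For $u\in[0,1]$ and $0\le d<1$, the limit $r(u)=\lim_N\mathrm I(P_u)/N$ exists, and
$$Nr(u)\le \mathrm I(P_u)\le Nr(u)+\ln(2N+2).$$
The function $r$ is jointly continuous in $(u,d)$. It satisfies $0\le r\le h$ and equals $h$ when $d=0$. Moreover, $R:=\max_ur(u)>0$.

*Proof.* Revealing a block boundary shows that $\mathrm I(P_u)$ is subadditive in $N$. By (6), $\mathbb E_u\phi_u-\ln2$ is superadditive. By (3), $0\le\mathrm I(P_u)-\mathbb E_u\phi_u\le\ln(N+1)$. Fekete's lemma now gives the displayed bounds, and uniform convergence gives continuity. The claims involving $h$ follow from $\mathrm I(P_u)\le \mathrm H(X)$, with equality at $d=0$.

Given $x$, the output is determined by the number of survivors in each run. For a run of length $l$, this number has entropy at most $\frac12\ln\bigl(2\pi e(\frac l4+\frac1{12})\bigr)\le\frac12\ln(6l)$. Thus (4) and Jensen's inequality give
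$$r(u)=ah(v)-\lim_N\tfrac1N\mathbb E_u\mathcal H(X)\ \ge\ ah(v)-\tfrac u2\ln\tfrac6u.\tag{7}$$
As $u\to0$, the right side is $(\frac12+o(1))\,u\ln\frac1u$, which is positive. ∎

### B. A comparison at every length

We use a bound of Diaconis and Freedman [9, Thm. 4]. For $j$ draws from an urn of $n$ balls in two colors, the probability of any event differs by at most $2j/n$ between sampling with and without replacement.

**Theorem 1 (Uniform comparison).** For all $N\ge2$, $0<d<1$, and all weights $w$,
$$\Bigl|\mathrm I(p_w)-\sum_kw_k\,\mathrm I(P_{k/n})\Bigr|\le(2\lceil\log_2N\rceil+4)\ln(N+1).$$
In particular, the right side bounds $C_N^{\rm ORD}-C_N^{\rm M}$.

*Proof.* If $k\in\{0,n\}$, then $U_k=P_t$. Let $0<k<n$.

Split $\{1,\dots,N\}$ recursively into nearly equal halves $\mathcal J=\mathcal J'\cup\mathcal J''$. Then
$$\mathcal H(x)=Nh(d)-\sum_{\mathcal J}\varepsilon_{\mathcal J}(x),\qquad \varepsilon_{\mathcal J}(x)=\mathcal H(x_{\mathcal J'})+\mathcal H(x_{\mathcal J''})-\mathcal H(x_{\mathcal J}).$$
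The term $\varepsilon_{\mathcal J}$ is the entropy of the length of the first half's output, given the concatenated output. It lies in $[0,\ln N]$ and depends on only $|\mathcal J|-1$ flip indicators.

There are $\lceil\log_2N\rceil$ levels, and $\sum(|\mathcal J|-1)\le n$ on each. By the urn bound, the means of $\mathcal H$ under $U_k$ and $P_t$ differ by at most $2\lceil\log_2N\rceil\ln N$. By (5), the means of $\mathcal S$ differ by at most $\sum_l n\,a^2d^{l-1}(2l/n)=2$. Since $|\ln\frac{1-v}v|\le\ln N$, equation (4) gives
$$\bigl|\mathbb E[\phi_t\mid k]-\mathbb E_t\phi_t\bigr|\le\eta:=(2\lceil\log_2N\rceil+2)\ln N .$$
The bounds following (3) then yield
$$-\eta-\ln N-\ln(N+1)\le\mathrm I(U_k)-\mathrm I(P_t)\le\eta+\ln(N+1).$$
It remains to note that $\mathrm I(p_w)-\sum_kw_k\mathrm I(U_k)=\mathrm I(K;Y)\in[0,\ln N]$. ∎

The proof also shows that, for every $k$,
$$\bigl|\mathbb E[S\mid k]-aNv(t)\bigr|\le3.\tag{8}$$

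## III. Locality of the Conditional Entropy

To resolve a gain of constant size, we need the class averages of $\mathcal H$ to within $o(1)$. This section writes $\mathcal H$ as a sum over substrings and shows that long substrings contribute exponentially little.

### A. Exponential decay

Put $\Delta(x_1)=h(d)$ and $\mathcal H(\varnothing)=0$. For $j\ge2$, put
$$\Delta(x_1^j)=\mathcal H(x_1^j)-\mathcal H(x_1^{j-1})-\mathcal H(x_2^j)+\mathcal H(x_2^{j-1}).$$
Telescoping gives
$$\mathcal H(x)=\sum_{1\le i\le i'\le N}\Delta(x_i^{i'}).\tag{9}$$

Fix the input $x_1^j$, and let $D_i$ indicate the deletion of bit $i$. The four entropies in the definition of $\Delta$ are $\mathrm H(Y)$, $\mathrm H(Y|D_j)$, $\mathrm H(Y|D_1)$, and $\mathrm H(Y|D_1,D_j)$. Since $D_1$ and $D_j$ are independent,
$$\Delta(x_1^j)=-\mathrm I(D_1;D_j\mid Y,\,X=x_1^j).\tag{10}$$

We bound (10) by showing that two embeddings of the output are very likely to meet. The view of embeddings as paths, and the use of pairs of them, appear in Jeong and Pernice [10]. Step 2 below is related to the collision computation of Sun [11] for i.i.d. inputs. Step 3 uses the classical exchange of path tails [12].

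**Proposition 1 (Exponential decay).** Let $u_0\in(0,1)$ and $d_0\in[0,1)$, and suppose that $r>0$ at $(u_0,d_0)$. Then
$$\mathbb E_u|\Delta(X_1^j)|=O(e^{-cj}),$$
with constants that are uniform over all $(u,d)$, $d>0$, in a neighborhood of $(u_0,d_0)$.

*Proof.* Let $Y$ be the output of $X_1^j$, and write $\imath_j=\imath_u(X_1^j,Y)$.

*Step 1: the lower tail of $\imath_j$.* At $(u_0,d_0)$, Lemma 1 and (3) give $\mathbb E\,\imath_b\ge br-\ln(b+1)>\ln2$ for some $b$. The function $\alpha\mapsto2^\alpha\mathbb Ee^{-\alpha\imath_b}$ therefore has value one and negative derivative at $\alpha=0$. Fix $\alpha\in(0,1)$ at which it is below one. Its value is
$$2^\alpha\sum_{x,y}P_u(x)W_x(y)^{1-\alpha}P_v(y)^\alpha .$$
This is continuous in $(u,d)$, so it stays below some $\vartheta<1$ in a neighborhood.

Cut $X_1^j$ into blocks of length $b$ and a shorter remainder. The values of $\imath_u$ on the pieces are independent, because each depends only on the flips and deletions inside its piece. The remainder contributes a factor at most $b+1$, since $W^{1-\alpha}P_v^\alpha\le W+P_v$. By (6),
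$$\mathbb Ee^{-\alpha\imath_j}\le(b+1)\,\vartheta^{\lfloor j/b\rfloor}.\tag{11}$$

*Step 2: two embeddings meet.* Let $j\ge2$. Represent a deletion pattern by the path $L=(L_0,\dots,L_j)$, where $L_i$ counts the survivors among the first $i$ bits. Given $(X,Y)$, the true path is uniform on the embeddings of $Y$ in $X$. Call this law $\mu$.

Two paths are *separated* if $L_i\ne L_i'$ for all $1\le i<j$. Let $\theta$ be the $\mu\otimes\mu$-probability of this event. Write $L'\prec L$ if $L_i'<L_i$ for all such $i$. Since $L_i-L_i'$ changes by at most one per step, separated paths are ordered by $\prec$. Hence $\mathbb E\theta=2\,\mathbb ET$, where $T=\mu\{L':L'\prec L\}$ and $L$ is the true path.

We claim that
$$\mathbb E[Te^{\imath_j}]\le2j.\tag{12}$$
The product $T\,W_X(Y)$ is the conditional probability that a second, independent deletion pattern produces $Y$ along a path $L'\prec L$.

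Extend the source and both patterns to infinite sequences. Let $i_l$ and $i_l'$ be the positions of their $l$th survivors, and let $y_l$ and $y_l'$ be those bits. If $|Y|=m$, the event just described forces $m\ge1$ and implies
$$E_m=\{y_l=y_l'\text{ for }l\le m,\quad i_{l+1}\le i_l'\text{ for }1\le l<m\}.$$
Indeed, for $l<m$ we have $i_l'<j$, so $L_{i_l'}>L'_{i_l'}=l$.

Put $\Xi_m=\mathbf 1_{E_m}/P_v(y_1^m)$, so that $\Xi_1\le2$. Condition on the source and both patterns up to the stopping time $i_m'$. This determines the event $E_m\cap\{i_{m+1}\le i_m'\}$, and on that event it determines $y_1^{m+1}$. By the Markov property, $y_{m+1}'$ differs from $y_m'=y_m$ with probability $v$. Thus $y'_{m+1}=y_{m+1}$ with probability $P_v(y_1^{m+1})/P_v(y_1^m)$. It follows that $\mathbb E\,\Xi_{m+1}\le\mathbb E\,\Xi_m\le2$. Summing over $1\le m\le j$ proves (12).

Since $T\le1$, Hölder's inequality gives
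$$\mathbb ET\le\mathbb E\,T^{\alpha/(1+\alpha)}\le\bigl(\mathbb E\,Te^{\imath_j}\bigr)^{\alpha/(1+\alpha)}\bigl(\mathbb Ee^{-\alpha\imath_j}\bigr)^{1/(1+\alpha)}.$$
By (11) and (12), $\mathbb E\theta=O(e^{-cj})$.

*Step 3: meeting implies near independence.* For a pair that is not separated, exchange the tails after the first index $i\ge1$ with $L_i=L_i'$. This is an involution on such pairs, and it preserves $\mu\otimes\mu$. It keeps the first steps and exchanges the last steps. Consequently, under $\mu$, each of the four joint probabilities of $(D_1,D_j)$ is within $\theta$ of the product of its marginals.

By Cauchy–Schwarz and $\int_0^1(1+\ln p)^2dp=1$, we have $|p\ln p-q\ln q|\le\sqrt{|p-q|}$ on $[0,1]$. The mutual information of $D_1$ and $D_j$ under $\mu$ is the entropy of the product law minus that of the joint law, so it is at most $4\sqrt\theta$. By (10), $\mathbb E_u|\Delta(X_1^j)|\le4\sqrt{\mathbb E\theta}$. ∎

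### B. Analyticity and class averages

Let $\Omega=\{u:r(u)>0\}$, and let $\mathcal U\subset\Omega$ be the set of global maximizers of $r$. Part (a) below follows the complexification method of Han and Marcus [13]. The correction in part (b) is analogous to the ensemble correction of Lebowitz, Percus, and Verlet [14].

**Proposition 2 (Regularity and class averages).**

(a) The function $r$ is real-analytic on $\Omega$, and $\mathcal U$ is finite. At each $u\in\mathcal U$, the first nonzero derivative of $r$ has a finite even order $2\nu_u$.

(b) There is a continuous function $\psi_0$ on $\Omega$ such that, uniformly for $t$ in compact subsets of $\Omega$,
$$\mathbb E[\phi_t(X)\mid k]=Nr(t)+\psi_0(t)+o(1).$$

*Proof.* (a) By (7), (9), and Proposition 1,
$$r(u)=ah(v)-\sum_{j\ge1}\mathbb E_u\Delta(X_1^j)\qquad(u\in\Omega).\tag{13}$$
Each summand is a polynomial in $u$. If $z$ is complex and $|z-u|\le\epsilon\min\{u,1-u\}$, then
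$$|P_z(x)|\le(1+\epsilon)^{|x|}P_u(x).\tag{14}$$
For small $\epsilon$, the series therefore converges uniformly on this disc. This proves analyticity.

The function $r$ vanishes at the endpoints of each component of $\Omega$, so it is not constant on any component. The points of the compact set $\mathcal U$ are thus isolated zeros of $R-r$ of finite order. Each order is even because $R-r\ge0$.

(b) By (5) and (9), both $\mathcal H$ and $\mathcal S$ have the form $\mathcal G(x)=\sum_{i\le i'}\chi(x_i^{i'})$, where $\mathbb E_t|\chi(X_1^j)|=O(e^{-cj})$ uniformly on compact subsets of $\Omega$. By (2), substrings longer than $\ln^2N$ contribute $o(1)$ to $\mathbb E[\mathcal G\mid k]$.

Consider a word $x$ of length $j\le\ln^2N$ with $l$ flips and $l'=j-1-l$ non-flips. In terms of falling factorials, its probability at a given location under $U_k$ is
$$\frac{(k)_l(n-k)_{l'}}{2\,(n)_{l+l'}}=P_t(x)\Bigl[1+\frac{\omega_t(x)}n+O\Bigl(\frac{j^4}{n^2}\Bigr)\Bigr],$$
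where
$$\omega_t(x)=\binom{l+l'}2-\frac1t\binom l2-\frac1{1-t}\binom{l'}2=O(j^2).$$
There are $N-j+1$ locations, so
$$\mathbb E[\mathcal G\mid k]=N\sum_j\mathbb E_t\chi(X_1^j)+\sum_j\mathbb E_t\bigl[(\omega_t(X_1^j)-j+1)\chi(X_1^j)\bigr]+o(1).$$
Both series converge locally uniformly and are therefore continuous in $t$. For $\mathcal S$, the first series equals $av(t)$. Substituting in (4) and using (13) proves the claim. ∎

## IV. Reduction to a Gaussian Channel

We now separate the rate of an ORD input into a part that is linear in the weights and the entropy of two integers. We then find the limiting form of each part.

### A. Two output statistics suffice

Fix an ORD input and condition on $M=m\ge1$. The set of survivors is uniform, so the $m-1$ distances between consecutive survivors are exchangeable. The input flip indicators are exchangeable and independent of these distances. The output flip indicators are the parities of the numbers of flips between consecutive survivors, and are therefore exchangeable too. With complement symmetry, this shows that $Y$ is uniform given $(M,S)$.

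Let $\mathcal N(m,s)$ be the number of strings of length $m$ with $s$ flips. Then
$$\mathrm I(p_w)=\mathrm H(M,S)+\sum_kw_k\Psi(k),\qquad \Psi(k)=\mathbb E[\ln\mathcal N(M,S)-\mathcal H(X)\mid k].\tag{15}$$

The value of $S$ changes by at most two when one deletion indicator changes or two input flip indicators are exchanged. Apply the bounded-differences inequalities for independent variables and for random permutations [15], together with (8). With absolute constants, for all $k$ and all $y\ge0$,
$$\Pr\bigl(|S-aNv(t)|+|M-aN|>y\sqrt N\ \big|\ k\bigr)=O(e^{-cy^2}).\tag{16}$$

### B. The local limit

For $0<u<1$, define
$$\sigma^2=a\bigl[v(1-v)-a^2d\,v_d^2\bigr],\qquad \rho=\frac{a\,v_u\sqrt{u(1-u)}}{\sigma},\tag{17}$$
$$Z=\frac{K-nu}{\sqrt{nu(1-u)}},\qquad \xi=\frac{M-aN}{\sqrt{Nad}},\qquad \zeta=\frac{S-vM+av_d(M-aN)}{\sigma\sqrt N}.$$
The next proof shows that $\sigma>0$ and $0<\rho<1$. Let $z_k$ be the value of $Z$ when $K=k$. Let $G$ and $G'$ be independent standard normal variables, and let $\varphi_V$ be the centered normal density of variance $V$.

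**Lemma 2 (Gaussian limit).** Let $u_N\to u\in(0,1)$, and define $Z,\xi,\zeta$ using $u_N$.

(a) If $k=k_N$ and $z_k\to z$, then under $U_k$ the pair $(\xi,\zeta)$ converges in law, and in second moments, to $(G',\,\rho z+\sqrt{1-\rho^2}\,G)$.

(b) Let $f\ge0$ be bounded, continuous, and not identically zero, and take
$$w_k\propto P_{u_N}(K=k)\,f(z_k).\tag{18}$$
Let $Z_f$ be independent of $(G,G')$, with density proportional to $f\varphi_1$. Under $p_w$,
$$\mathrm H(M,S)=\ln\bigl(N\sigma\sqrt{ad}\bigr)+\mathsf h(G')+\mathsf h\bigl(\rho Z_f+\sqrt{1-\rho^2}\,G\bigr)+o(1).$$

*Proof.* Let $\tau$ be geometric as before. Given $\tau$, let $J\sim\mathrm{Bin}(\tau,u)$, and put $\bar J=J\bmod2$. Then $\mathbb E\bar J=v$. The variables $\tau$ and $J-u\tau$ are uncorrelated, with variances $d/a^2$ and $u(1-u)/a$. Differentiating $\mathbb E\bar J$ in $d$ and in $u$ gives
$$\mathrm{Cov}(\bar J,\tau)=d\,v_d,\qquad \mathrm{Cov}(\bar J,J-u\tau)=u(1-u)v_u .$$
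Hence $\bar J-a^2v_d\tau$ is uncorrelated with $\tau$, has variance $\sigma^2/a$, and has correlation $\rho$ with $J-u\tau$.

The integer vector $(\tau,\bar J,(J-\bar J)/2)$ has atoms at $(2,0,0)$, $(3,0,0)$, $(2,1,0)$, and $(2,0,1)$. Its covariance matrix is therefore nonsingular, which gives $\sigma>0$ and $0<\rho<1$.

The differences of these atoms generate $\mathbb Z^3$, so the lattice local limit theorem applies [16, §22]. It states that the point probabilities of a sum of $m$ independent copies equal the normal density with the same mean and covariance, up to a uniform error $o(m^{-3/2})$. Its Fourier proof is uniform for $u$ in compact subsets of $(0,1)$. Indeed, the third moments are bounded there, and the four atoms bound the modulus of the characteristic function by $1-c|\theta|^2$ for $\theta\in[-\pi,\pi]^3$.

Now use the parameter $u_N$. Let $\Sigma_{m-1}$ be a sum of $m-1$ independent copies of $(\tau,J,\bar J)$. Decompose according to the number $l$ of bits lying before the first survivor or after the last, and the number $i$ of flips on the corresponding $l$ edges. For $m\ge1$,
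$$P_{u_N}(K=k,M=m,S=s)=a\sum_{l\ge0}(l+1)d^l\sum_i\Pr\bigl(\mathrm{Bin}(l,u_N)=i\bigr)\Pr\bigl(\Sigma_{m-1}=(n-l,k-i,s)\bigr).$$
The mixing weights have exponential tails and total mass $1/a$. The sum $\Sigma_{m-1}$ lies in the index-two lattice whose last two coordinates have equal parity. Thus, uniformly for bounded $(z_k,\xi,\zeta)$,
$$P_{u_N}(K=k,M=m,S=s)=\frac{2\varpi_{k-s}\,\varphi_1(z_k)\,\varphi_1(\xi)\,\varphi_{1-\rho^2}(\zeta-\rho z_k)+o(1)}{N^{3/2}\,\sigma\sqrt{ad\,u(1-u)}}.\tag{19}$$
Here the index of $\varpi$ is read modulo two, and $(\varpi_0,\varpi_1)$ is the limiting law of the parity of $i$ under the normalized mixing weights.

The same argument for $(\tau,\bar J)$ gives
$$P_{u_N}(M=m,S=s)=O(1/N)\tag{20}$$
for $m\ge aN/2$. For smaller $m$, (20) follows from the binomial tail.

For (a), divide (19) by $P_{u_N}(K=k)\sim\varphi_1(z)/\sqrt{Nu(1-u)}$. Summing over $s$ averages the factor $2\varpi_{k-s}$ to one, which gives convergence in law. The bound (16) gives convergence of moments.

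For (b), add independent noise, uniform on the unit square, to $(M,S)$. Let $F_N$ be the resulting density of $(\xi,\zeta)$. Then
$$\mathrm H(M,S)=\ln\bigl(N\sigma\sqrt{ad}\bigr)+\mathsf h(F_N)+o(1).$$
Sum (19) against $f(z_k)$ over an arbitrarily large bounded range of $z_k$. The parity factor again averages to one. So $\liminf F_N$ is pointwise at least the density $F$ of $(G',\rho Z_f+\sqrt{1-\rho^2}\,G)$. Both are probability densities, and hence $F_N\to F$ in $L^1$.

By (20) and (16), the $F_N$ are uniformly bounded and have bounded second moments. This implies $\mathsf h(F_N)\to\mathsf h(F)$. On a ball, use bounded convergence. Outside it, use $|F_N\ln F_N|=O(F_N^{3/4})$ and Hölder's inequality with the second moment. ∎

### C. Rates of smooth weights

For $u\in\Omega$, define the normalized curvature
$$\beta=\beta(u)=-u(1-u)\,r''(u).\tag{21}$$

**Proposition 3 (Expansion to constant order).**

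(a) There is a continuous function $\psi$ on $\Omega$ such that, uniformly for $t$ in compact subsets of $\Omega$,
$$\Psi(k)=Nr(t)-\tfrac12\ln N+\psi(t)+o(1).$$

(b) Put $B(u)=\psi(u)+\ln(2\pi e\,\sigma\sqrt{ad})-\beta/2$. Let $u_N\to u\in\Omega$, and let $w$ be as in (18). Suppose that either $f\equiv1$, or $u_N\equiv u\in\mathcal U$. Then
$$\mathrm I(p_w)=Nr(u_N)+\tfrac12\ln N+B(u)+\mathsf h\bigl(\rho Z_f+\sqrt{1-\rho^2}\,G\bigr)-\mathsf h(G)-\tfrac\beta2\bigl(\mathbb EZ_f^2-1\bigr)+o(1).$$
In particular,
$$\mathrm I(P_{u_N})=Nr(u_N)+\tfrac12\ln N+B(u)+o(1).\tag{22}$$

*Proof.* (a) Let $b(m,s)=\Pr(\mathrm{Bin}(m-1,v(t))=s)$, with $b(0,0)=1$. By the definitions,
$$\Psi(k)=\mathbb E[\phi_t(X)\mid k]+\mathbb E[\ln b(M,S)\mid k].$$
Proposition 2(b) handles the first term.

For the second, take any sequence with $t\to u\in\Omega$, and apply Lemma 2(a) with $u_N=t$ and $z=0$. Then $(S-v(t)M)/\sqrt N$ tends to a centered normal variable with variance $\sigma^2(1-\rho^2)+a^3dv_d^2$. The de Moivre–Laplace theorem gives
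$$\mathbb E[\ln b(M,S)\mid k]+\tfrac12\ln N\ \longrightarrow\ -\tfrac12\ln\bigl(2\pi av(1-v)\bigr)-\frac{\sigma^2(1-\rho^2)+a^3dv_d^2}{2av(1-v)},$$
provided that the variables are uniformly integrable.

To check this, consider the event $|S-aNv(t)|+|M-aN|\le N^{2/3}$. On it, Stirling's formula gives $|\ln b+\frac12\ln N|=O\bigl(1+(S-v(t)M)^2/N\bigr)$. Off it, $|\ln b|=O(N)$. So (16) suffices. The limit is continuous in $u$ and the sequence was arbitrary, which proves (a).

(b) The weights (18) are at most a constant times the binomial weights, and $\Psi=O(N)$. Classes with $t$ outside a fixed neighborhood of $u$ are therefore negligible.

Expand $r(t)$ about $u_N$, using $t-u_N=z_k\sqrt{u_N(1-u_N)/n}$. The linear term has mean zero under either hypothesis. Part (a) gives
$$\sum_kw_k\Psi(k)=Nr(u_N)-\tfrac12\ln N+\psi(u)-\tfrac\beta2\,\mathbb EZ_f^2+o(1).$$
Combine this with (15) and Lemma 2(b). ∎

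## V. The Optimal Run Distribution

Proposition 3(b) is the objective of a Gaussian channel with a quadratic cost, in which the Markov input corresponds to $Z_f\sim N(0,1)$. This section shows that arbitrary weights, however irregular, do no better than the optimum of that channel. It also treats degenerate maxima and evaluates the gain for small $d$.

### A. Exact asymptotics

For $u\in\mathcal U$ with $r''(u)<0$, define
$$\Gamma(u)=\max_{\gamma\ge0}\Bigl\{\tfrac12\ln(1-\rho^2+\rho^2\gamma)-\tfrac\beta2(\gamma-1)\Bigr\}.$$
The maximizer and the corresponding output variance are
$$\gamma^\star=\Bigl(1+\frac1\beta-\frac1{\rho^2}\Bigr)^{+},\qquad V^\star=1-\rho^2+\rho^2\gamma^\star=\max\Bigl\{\frac{\rho^2}\beta,\,1-\rho^2\Bigr\}.\tag{23}$$
When $\gamma^\star>0$,
$$\Gamma(u)=\tfrac12(\lambda-1-\ln\lambda),\qquad\lambda=\beta/\rho^2.\tag{24}$$

**Theorem 2 (Gain of ORD over Markov inputs).** Fix $0<d<1$, and let $\nu=\max_{u\in\mathcal U}\nu_u$. As $N\to\infty$, the following hold.

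(a) We have $C_N^{\rm M}=NR+\frac12\ln N+\max_{u\in\mathcal U}B(u)+o(1)$, and
$$C_N^{\rm ORD}-C_N^{\rm M}=\frac{\nu-1}{2\nu}\ln N+O(1).$$

(b) If $\nu=1$, then
$$C_N^{\rm ORD}=NR+\tfrac12\ln N+\ln\sum_{u\in\mathcal U}e^{B(u)+\Gamma(u)}+o(1).$$

(c) If $\nu=1$ and $\mathcal U=\{u\}$, then $C_N^{\rm ORD}-C_N^{\rm M}\to\Gamma(u)$. Under every sequence of ORD inputs with $\mathrm I(p_w)=C_N^{\rm ORD}-o(1)$, the variable $Z$ converges in law to $N(0,\gamma^\star)$. This law is a point mass if $\gamma^\star=0$.

*Proof.* By Lemma 1, optimal flip probabilities can accumulate only in $\mathcal U$. The formula for $C_N^{\rm M}$ then follows from (22) along convergent subsequences.

*Step 1: a dual bound.* We use the duality method for capacity upper bounds [17]. For any positive probability mass function $g$ on $\mathbb Z^2$, (15) gives
$$\mathrm I(p_w)=\sum_kw_k\Phi_g(k)-\mathrm{KL}\bigl(\mathrm{law}(M,S)\,\|\,g\bigr),\qquad \Phi_g(k)=\Psi(k)-\mathbb E[\ln g(M,S)\mid k].\tag{25}$$
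Thus $C_N^{\rm ORD}\le\max_k\Phi_g(k)$.

For $u\in\mathcal U$ and $V$ bounded away from zero, let $g_{u,V}$ be proportional to $\exp(-\xi^2/2-\zeta^2/(2V))$ on $\mathbb Z^2$. Its normalizing sum is $(1+o(1))\,2\pi N\sigma\sqrt{adV}$. We take
$$g=\bigl(1-\tfrac1N\bigr)\sum_{u\in\mathcal U}\alpha_u\,g_{u,V_u}+\tfrac1N\,\mathrm{Unif}\{0,\dots,N\}^2,$$
where the $\alpha_u$ are fixed positive numbers with sum one.

By (15), Theorem 1, and Lemma 1, $\Psi(k)\le\mathrm I(U_k)\le Nr(t)+O(\ln^2N)$. Also, $-\ln g=O(\ln N)$ on all possible outputs. Outside any fixed neighborhood of $\mathcal U$, we therefore have $\Phi_g(k)\le N(R-c)$ for large $N$. These classes can be ignored.

Near $u\in\mathcal U$, write $V=V_u$. We have $\Phi_g\le\Phi_{g_{u,V}}-\ln\alpha_u+o(1)$. Since $\mathbb E[\xi^2\mid k]=1$, Proposition 3(a) gives
$$\Phi_{g_{u,V}}(k)=Nr(t)+\tfrac12\ln N+\psi(t)+\ln\bigl(2\pi\sigma\sqrt{adV}\bigr)+\tfrac12+\frac{\mathbb E[\zeta^2\mid k]}{2V}+o(1).\tag{26}$$
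By (8) and (16), uniformly over all $k$,
$$\mathbb E[\zeta\mid k]=\frac{a\sqrt N}{\sigma}\bigl(v(t)-v(u)\bigr)+O(N^{-1/2}),\qquad \mathrm{Var}(\zeta\mid k)=O(1).\tag{27}$$

*Step 2: the upper bound in (a).* Take $V_u=V_0N^{1-1/\nu_u}$, and put $y=N^{1/\nu_u}(t-u)^2$. Near $u$ we have $Nr(t)\le NR-cy^{\nu_u}$. By (27), $\mathbb E[\zeta^2\mid k]/V_u=O((1+y)/V_0)$. For a large constant $V_0$, the terms involving $y$ in (26) have a sum that is bounded above. Hence
$$\Phi_g(k)\le NR+\tfrac12\ln N+\frac{\nu_u-1}{2\nu_u}\ln N+O(1).$$

*Step 3: the lower bound in (a).* For $\nu=1$, use $C_N^{\rm ORD}\ge C_N^{\rm M}$. Otherwise, choose $u$ with $\nu_u=\nu$. Let $\Theta$ be uniform on the points $u+i/\sqrt N$, where $1\le i\le N^{(\nu-1)/(2\nu)}$, and draw $X$ from $P_\Theta$. This is an ORD input with mutual information $\mathrm I(\Theta;Y)+\mathbb E\,\mathrm I(P_\Theta)$.

Since $|\Theta-u|\le N^{-1/(2\nu)}$, equation (22) gives $\mathrm I(P_\Theta)\ge NR+\frac12\ln N-O(1)$ uniformly. The possible values of $aNv(\Theta)$ are at least $c\sqrt N$ apart, while $\mathbb E(S-aNv(\Theta))^2=O(N)$. Choosing the value nearest to $S$ estimates $i$ with bounded mean-square error. Thus $\mathrm H(\Theta\mid Y)=O(1)$, and $\mathrm I(\Theta;Y)=\frac{\nu-1}{2\nu}\ln N-O(1)$.

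*Step 4: the upper bound in (b).* Fix $V>V^\star$, so that $\rho^2/V<\beta$. For $|t-u|\le\epsilon$ and large $N$,
$$Nr(t)=NR-\tfrac\beta2z_k^2\,(1+O(\epsilon)),\qquad \mathbb E[\zeta\mid k]=\rho z_k\,(1+O(\epsilon))+o(1).$$
If $\epsilon$ is small, (26) is at most $NR+\frac12\ln N+O(1)-cz_k^2$. It therefore suffices to consider bounded $z_k$.

In that range, Lemma 2(a) gives $\mathbb E[\zeta^2\mid k]=1-\rho^2+\rho^2z_k^2+o(1)$ uniformly. So (26) becomes
$$NR+\tfrac12\ln N+B(u)+\Gamma_V-\tfrac12\Bigl(\beta-\frac{\rho^2}V\Bigr)z_k^2+o(1),$$
where
$$\Gamma_V=\tfrac12\Bigl(\ln V+\frac{1-\rho^2}V-1+\beta\Bigr).$$
In both cases of (23), substitution shows that $\Gamma_{V^\star}=\Gamma(u)$. Choose $\alpha_u\propto e^{B(u)+\Gamma(u)}$. Let $N\to\infty$, and then let each $V_u$ decrease to its value $V^\star$. This proves the upper bound.

*Step 5: the lower bound in (b).* Every continuous, compactly supported probability density is the density of some $Z_f$. Choose such densities converging to $N(0,\gamma^\star)$ in law and in second moment. After the Gaussian noise is added, the densities are uniformly bounded and converge pointwise. Their entropies converge as in Lemma 2(b).

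For each $u\in\mathcal U$ and $\epsilon>0$, Proposition 3(b) therefore gives ORD inputs with mutual information at least
$$NR+\tfrac12\ln N+B(u)+\Gamma(u)-\epsilon$$
for large $N$. Mix these inputs with the weights $\alpha_u$. Since $v$ is injective, $S/N$ identifies the component with probability tending to one. Mixing thus adds $\mathrm H(\alpha)-o(1)$, and
$$\mathrm H(\alpha)+\sum_u\alpha_u\bigl(B(u)+\Gamma(u)\bigr)=\ln\sum_ue^{B(u)+\Gamma(u)}.$$

*Step 6: part (c).* The limit of the gain follows from (a) and (b). For a nearly optimal sequence, (25) and Step 4 give
$$\limsup_N\ \mathrm{KL}\bigl(\mathrm{law}(M,S)\,\|\,g\bigr)\le\Gamma_V-\Gamma(u)$$
for every $V>V^\star$. Under $g$, the variable $\zeta$ tends in law to $N(0,V)$. Apply Pinsker's inequality and let $V\downarrow V^\star$. It follows that $\zeta$ tends in law to $N(0,V^\star)$ under $p_w$.

By (27) and $v_u\ge a/4$, tightness of $\zeta$ implies tightness of $Z$. Lemma 2(a) then gives, for each real $\theta$,
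$$\mathbb Ee^{\mathrm i\theta\zeta}=e^{-\theta^2(1-\rho^2)/2}\,\mathbb Ee^{\mathrm i\theta\rho Z}+o(1).$$
Hence $\mathbb Ee^{\mathrm i\theta\rho Z}\to e^{-\theta^2\rho^2\gamma^\star/2}$, as required. ∎

### B. Small deletion probabilities

With $0\ln0=0$, put
$$\ell_j=j\ln j-2(j-1)\ln(j-1)+(j-2)\ln(j-2)\qquad(j\ge2).$$
These numbers are positive by convexity. Define
$$\kappa=\sum_{j\ge3}(j-1)(j-2)\,2^{1-j}\,\ell_j\approx1.020 .$$

**Theorem 3 (A positive constant gain).** There is $d_0>0$ such that, for $0<d<d_0$, the function $r$ has a unique maximizer $u^\star$ and $r''(u^\star)<0$. Thus Theorem 2(c) applies. As $d\to0$,
$$\lim_{N\to\infty}\bigl(C_N^{\rm ORD}-C_N^{\rm M}\bigr)=\frac{\kappa^2}4d^2+O(d^{5/2}),\qquad \gamma^\star=1+\kappa d+O(d^{3/2}).$$

*Proof.* All constants in this proof are absolute. The first-order term below is the run-length term of [7]. We need it together with two derivatives in $u$.

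Let $\mathcal L(x)=\sum l\ln l$, where the sum is over the run lengths of $x$. For $|x|=j$,
$$\mathcal H(x)=jh(d)-\mathbb E\ln\#\mathrm{emb}(Y\hookrightarrow x)=jh(d)-d\,\mathcal L(x)+O(j^3d^2).$$
Indeed, a single deletion in a run of length $l$ leaves exactly $l$ embeddings. Two or more deletions have probability at most $j^2d^2$, and there are never more than $2^j$ embeddings.

Let $\ell(x)$ be the second difference of $\mathcal L$, formed as in the definition of $\Delta$. It equals $\ell_j$ if $x$ is constant and is zero otherwise. Combine the last display with Proposition 1 at $(\frac12,0)$. For $j\ge2$,
$$\mathbb E_{1/2}\bigl|\Delta(X_1^j)+d\,\ell(X_1^j)\bigr|=O\bigl(\min\{j^3d^2,\,e^{-cj}\}\bigr)=O\bigl(d^{3/2}j^3e^{-cj/4}\bigr).$$
By (13) and (14), on a fixed complex disc around $\frac12$,
$$r(u)=ah(v)-h(d)+d\,\Lambda(u)+O(d^{3/2}),\qquad \Lambda(u)=\sum_{j\ge2}\ell_j(1-u)^{j-1}.\tag{28}$$
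By Cauchy's estimates, (28) may be differentiated twice on a smaller disc, with the same error.

By Lemma 1, $r\to h$ uniformly as $d\to0$, so all maximizers tend to $\frac12$. By (28), $r''\to h''<0$ uniformly near $\frac12$. The maximizer is therefore unique and nondegenerate for small $d$. Since $r'(\frac12)=O(d)$, we have $u^\star=\frac12+O(d)$.

Let $\beta_0=-u(1-u)\,\partial_u^2[ah(v)]$. Both $\beta_0$ and $\rho^2$ are smooth near $(u,d)=(\frac12,0)$. Both equal $1$ when $d=0$, and both equal $a^3$ when $u=\frac12$. Their difference at $u^\star$ is thus $O(d\,|u^\star-\frac12|)=O(d^2)$.

Since $\Lambda''(\frac12)=4\kappa$, equation (28) gives $\beta=\rho^2-\kappa d+O(d^{3/2})$ at $u^\star$. Also, $\rho^2=1+O(d)$. Substituting in (23) and (24) completes the proof. ∎

*Remark.* At $d=0.1$, the leading term is about $0.004$ bits per strand. The rates reported in [1] at $N=16$ are $0.6926$ bits per symbol for ORD and $0.6924$ for the best Markov input. They differ by about $0.003$ bits per strand. The inequality $\gamma^\star>1$ also agrees with the observation in [1] that the learned weights are somewhat wider than binomial weights. These comparisons are illustrations and are not used in any proof.

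## VI. Relation to the Unsegmented Channel

The block conversion of Fertonani and Duman [3] states that, for every input $p$,
$$C(d)\ge\frac{\mathrm I(p)}N-\mathrm{pen}_N,\qquad \mathrm{pen}_N=\frac{\mathrm H(\mathrm{Bin}(N,a))}N .$$
It is the source of the capacity bounds in [1]. Since $N\,\mathrm{pen}_N=\frac12\ln N+O(1)$, our results have three consequences for fixed $d$.

First, by Theorem 2(a), the best bound that this conversion can extract from an ORD input is
$$\frac{C_N^{\rm ORD}}N-\mathrm{pen}_N=R+\frac{\nu-1}{2\nu}\,\frac{\ln N}N+O\Bigl(\frac1N\Bigr).$$
By (22), for a fixed Markov input with $r(u)>0$, the conversion already returns $r(u)+O(1/N)$. As a lower bound on the information rate of that source, it can be sharpened by only $O(1/N)$.

Second, $(C_N-C_N^{\rm ORD})/N\to C(d)-R$. Kanoria and Montanari [7] prove that first-order Markov sources fall short of capacity by at least a positive constant times $d^2$ for small $d$. In that range, ORD loses an amount linear in $N$ against the block capacity, while it gains only a constant over the Markov input.

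Third, Theorem 1 and Lemma 1 give
$$\mathrm I(p_w)=N\sum_kw_k\,r(k/n)+O(\ln^2N)$$
for all weights. Weights sampled from a fixed continuous probability density $f$ on $[0,1]$ therefore have limiting rate $\int_0^1f(u)r(u)\,du$. This is strictly below $R$, because $\mathcal U$ is finite. The conclusion covers both the flat run-count law and the transferred profiles of [1].

## VII. Discussion

Theorem 1 and Theorem 2(a) hold for every $0<d<1$. We have proved that the Markov rate has a unique nondegenerate maximum only for sufficiently small $d$, and the threshold is not explicit. We expect this property for all $d$. By Theorem 2(a), the gain of ORD is bounded if and only if every global maximum is nondegenerate.

The error terms in Theorem 2 are not explicit, and the constants in Theorem 1 are too large to give tight numerical bounds at lengths 100–200. The results concern run-count inputs and do not determine the lower-order terms of the unrestricted capacity $C_N$.

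## VIII. Conclusion

The $N$ weights of an optimized run distribution give the same asymptotic rate as one Markov parameter, for every $0<d<1$. Their advantage per strand is $\frac{\nu-1}{2\nu}\ln N+O(1)$. When the best Markov source is unique and nondegenerate, as it is for small $d$, the advantage converges to an explicit function of the curvature of the Markov rate. A higher asymptotic rate requires inputs that distinguish between strings with the same number of runs.
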